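# Almost Sure Topographic Self-Organization on Nearest-Neighbor Lattice Layers under Correlational Learning

Claude

*Autonomous unpublished manuscript*

**Abstract** We study two-layer networks of binary input cells trained by a correlational rule on randomly presented patterns. The input relation is assumed separable. Both it and the output neighborhood are nearest-neighbor relations on finite connected regions of Z^d, d ≥ 2, subject to thickness conditions. The main result is that if a topographic mapping exists, learning reaches one almost surely, unless the initial weights are locked on a perfect code of the output layer. Locked weights never organize. On a planar rectangular output layer there is no exception.

## 1. Introduction

A mapping between cell layers is topographic when close inputs, and only these, excite close output cells. A model of the formation of such mappings should explain both why an ordered mapping persists and why a disordered one becomes ordered.

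For networks of Willshaw–Malsburg type [Willshaw and von der Malsburg 1976], the first question was answered in [Sakamoto, Seki, and Kobuchi 2003, Theorem 4]: under correlational learning with a separable input relation, the stable winner functions are the topographic ones. That theorem does not say whether a stable function is ever reached. For one-dimensional layers, [Sakamoto and Kobuchi 2000] proved convergence outside a closed class of "band type" weight matrices. For more general layers, [Sakamoto and Kobuchi 2002] reported convergence in simulations. (These last two papers are described from memory, and no proof below depends on them.) On the related difficulty of ordering Kohonen maps beyond one dimension, see [Cottrell, Fort, and Pagès 1998].

Here we answer the second question, in the model of the 2003 paper, for nearest-neighbor lattice layers of every dimension d ≥ 2. The layers may differ in size and shape and may have holes, provided they are thick in the sense of Definition 5. We determine exactly which initial weights organize.

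Our exceptional weights play the role of the band type matrices, and the idea of such a class is due to Sakamoto and Kobuchi. Deducing almost sure ordering from a finite ordering sequence of inputs is classical [Cottrell and Fort 1987]. The new step is to show that such a sequence exists in higher dimensions.

## 2. The Model

We use the model of [Sakamoto, Seki, and Kobuchi 2003]. The finite sets V_I and V_O of input and output units carry reflexive symmetric relations E_I and E_O, with neighborhood functions σ_I and σ_O. Throughout, no output unit is related to all output units. The input set I consists of nonempty subsets of V_I, called patterns, and σ_I(X) is the union of the neighborhoods of the units in X.

Given weights W = [w_lk] in [0,1], a pattern X produces the output y_l = Σ_{k∈X} w_lk at unit l. The *order of X* lists the output units by decreasing output, with ties broken by a fixed numbering. Its first element is the *winner* f(X). The family of the orders of all patterns is the *profile* of W.

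Fix a rate α ∈ (0,1) and a rule δ: {0,1}² → [0,1]. A *Y-learning* replaces w_lk by

(1−α) w_lk + α δ([k ∈ σ_I(Y)], [l ∈ σ_O(f(Y))]),

where brackets denote truth values. In *random learning* one pattern is learned at each time step, and each pattern has conditional probability at least ε > 0 given the past. We write W(t) and f_t for the weights and the winner function at time t.

Let R be a reflexive closeness relation on I.

**Definition 1.** A mapping f: I → V_O is *topographic* if, for all X and Y,

(X,Y) ∈ R ⇔ (f(X), f(Y)) ∈ E_O.

## 3. Separability and the Orders of Patterns

**Definition 2.** Put v₀ = δ(0,1) − δ(0,0), v₁ = δ(1,1) − δ(1,0) and β(X,Y) = |X ∩ σ_I(Y)|/|X|. The rule is *correlational* if v₀ < 0 < v₁. With γ = v₀/(v₀−v₁), the relation R is *separable* if β > γ on R and β < γ off R.

Both properties are assumed from now on. In a Y-learning, the *favored set* of X is σ_O(f(Y)) if (X,Y) ∈ R, and the complement of σ_O(f(Y)) otherwise.

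**Lemma 1.** Let H be the favored set of X in a Y-learning.

(a) The order of X is unchanged inside H and inside its complement. If f(X) ∈ H, then f(X) is unchanged. In particular, f(Y) is unchanged.

(b) There is an ℓ, independent of W, X and Y, such that ℓ consecutive Y-learnings put all of H ahead of its complement in the order of X.

*Proof.* Let z_l = y_l/|X| ∈ [0,1] and g = v₁β(X,Y) + v₀(1−β(X,Y)). By separability, g is positive on R and negative off R. Averaging the update over k ∈ X gives

z′_l = (1−α) z_l + α|g| [l ∈ H] + (a term independent of l).

This proves (a), and so H stays the same when Y is repeated. After ℓ repetitions, the value at a unit of H exceeds that at a unit outside H by at least (1−(1−α)^ℓ)|g| − (1−α)^ℓ. For large ℓ this is positive for all of the finitely many pairs X, Y. ∎

**Definition 3.** The *move Y* consists of ℓ consecutive Y-learnings, and is said to be made *at* the unit f(Y). A *terminal class* is a nonempty set of profiles, closed under moves, in which every member can be reached from every other by moves.

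By Lemma 1, the profile after a move depends only on Y and the profile before it. Since there are finitely many profiles, a terminal class can be reached from each of them. On a single order, a move acts as a pop shuffle in the sense of [Bidigare, Hanlon, and Rockmore 1999].

## 4. Stability and Locked Weights

We first give the stability theorem a form that concerns a single run of learning.

**Lemma 2.** A topographic winner function never changes. In random learning, almost surely either f_t becomes topographic or it changes infinitely often.

*Proof.* The function f is topographic exactly when f(X) is favored by X in every Y-learning, for every X. Lemma 1(a) gives the first claim. If f is not topographic, some move changes it, by Lemma 1(b) and because favored sets are nonempty. In each block of ℓ steps this move has conditional probability at least ε^ℓ. ∎

**Definition 4.** A unit c is a *peak* of a profile if every pattern ranks c first within σ_O(c). A set C ⊂ V_O is a *perfect code* if the sets σ_O(c), c ∈ C, partition V_O. A profile, or a weight matrix with that profile, is *locked* if some perfect code consists of peaks.

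**Lemma 3.** A matrix is locked after a Y-learning if and only if it was locked before.

*Proof.* The winner u of Y is the same before and after. If either matrix is locked on C, all its winners lie in C, so u ∈ C. Each σ_O(c), c ∈ C, is then equal to σ_O(u) or disjoint from it. By Lemma 1(a), the two matrices give the same orders inside each σ_O(c). ∎

We now specify the layers. On Z^d we use the norm |x| = Σ|x_i|, and points at distance 1 are *adjacent*, or *neighbors*. An *isometry* is a signed permutation of coordinates followed by an integer translation. Intervals consist of integers.

**Definition 5.** A *lattice network* of dimension d ≥ 2 is one with the following properties.

(L1) There is a map s from I onto a set of *sites* Λ = K + [−3,3]^d, where K ⊂ Z^d is finite, nonempty and connected, such that (X,Y) ∈ R iff |s(X) − s(Y)| ≤ 1.

(L2) V_O is a finite connected set Γ ⊂ Z^d, with (u,v) ∈ E_O iff |u−v| ≤ 1. Every unit has neighbors in Γ along at least two coordinate axes.

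For example, Λ may be any box with at least 7 points on each side. If V_I = Λ with lattice adjacency and the patterns are single cells, then R is separable for every correlational rule. Overlapping patterns are also allowed. The cubes j + [0,r−1]^d, j ∈ Λ, in a lattice input layer give a separable relation whenever γ > 1 − r^(−d).

**Lemma 4.** Let 𝒞 be a terminal class of a lattice network. If no profile of 𝒞 gives adjacent winners to two patterns at adjacent sites, then the profiles of 𝒞 are locked.

*Proof.* I) *In each profile of 𝒞, every winner is a peak.* Let f(Y) = u and make the move Y. A pattern at an adjacent site now has its winner in σ_O(u), and by hypothesis this winner is u. Continuing along a walk in Λ, we can make u the winner of any prescribed pattern, using only moves at u. Such moves do not alter the orders inside σ_O(u), so u was a peak at the start.

II) Let C be the set of units that win in some profile of 𝒞. *The sets σ_O(c), c ∈ C, are disjoint.* Take a sequence of moves in 𝒞 that includes a move at every unit of C. If the claim fails, consider the first move at a unit u such that σ_O(u) meets σ_O(c) for some previously used c ≠ u. Let y lie in the intersection.

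The previously used units have disjoint neighborhoods, so they are all still peaks. Since u is a peak, it is adjacent to none of them. The last move at c therefore put y ahead of u for the pattern then presented. The subsequent moves were made at units whose neighborhoods contain neither y nor u, so y is still ahead of u. This contradicts the fact that u is a peak.

It follows that moves in 𝒞 preserve the orders inside every σ_O(c). Hence every c ∈ C is a peak throughout 𝒞.

III) *These sets cover Γ.* Suppose that y is not covered. Fix unrelated patterns X and X′, and let u = f(X). As in I), there is a sequence of moves at u that ends with the move X′. It puts σ_O(u) last in the order of X and preserves the order of the other units. The number of units ahead of y thus decreases. This could be repeated forever, which is impossible. ∎

## 5. Placements on Lattice Layers

In this section Λ and Γ are as in Definition 5. Two points are *related* if their distance is at most 1. We often use two facts: Z^d has no triangles, and two points at distance 2 have one common neighbor if they lie on an axis-parallel line and two otherwise.

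**Definition 6.** A *placement* is a partial map P from Λ to Γ such that sites j, k of its domain are related iff P(j), P(k) are related. It need not be injective. A unit u is *admissible* for a further site k if P ∪ {k ↦ u} is a placement. A family 𝒫 of placements is a *system* if the following hold.

(P1) Every restriction of a member is a member.

(P2) If P ∈ 𝒫 and k has an admissible unit, then P ∪ {k ↦ u} ∈ 𝒫 for some admissible u.

Systems resemble the families of partial maps used in pebble games [Kolaitis and Vardi 1995]. Note that (P2) does not let us choose u. When only one unit is admissible, we say that k is *forced* onto it. In Section 6 each terminal class will give a system. For now we fix an arbitrary system 𝒫.

**Definition 7.** The sites in K + [−2,2]^d are *inner*. A unit with 2d neighbors in Γ is *full*. For an inner site j, a *star at (j,u)* sends j to u and puts distinct neighbors of j on all the neighbors of u, one on each. It is *regular* if u is full and opposite neighbors of j go to opposite neighbors of u. Otherwise it is *defective*. The pair (j,u) is *free* if all stars at (j,u) belong to 𝒫.

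The inner sites form a connected set, and a regular star is the restriction of an isometry. We shall show that a single defective star can be carried anywhere and rearranged at will.

**Lemma 5.** Let j be inner.

(a) A member of 𝒫 that consists of j ↦ u and one or more neighbors of j placed on neighbors of u extends to a star in 𝒫.

(b) Let P = {j ↦ u} ∪ E, where E is a set of further pairs. Suppose that P ∪ {a₀ ↦ u₀} ∈ 𝒫 for some neighbors a₀ of j and u₀ of u; this pair may belong to E. Let A be the set of neighbors of j unrelated to all sites of E, and let U be the set of neighbors of u unrelated to all units of E. If |A| > |U| ≥ 2, then every way of filling U with distinct sites of A extends P to a member of 𝒫.

(c) If u is not full and 𝒫 has a star at (j,u), then (j,u) is free.

*Proof.* (a) The admissible units for an unused neighbor of j are exactly the vacant neighbors of u. Apply (P2) until none is vacant.

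(b) In the same way, the admissible units for an unused site of A are exactly the vacant units of U. Fill U, and remove a₀ ↦ u₀ unless it belongs to E or to A × U. Now vacate any v ∈ U. Another unit of U is still occupied, so any unused site of A is forced onto v. Thus the occupant of any unit of U can be replaced by any unused site.

There is always a spare site. To put a prescribed site on v, first replace it by a spare one if it is in use, and then put it on v. Doing this for each v in turn gives any prescribed filling.

(c) Apply (b) with E empty. By (L2), |U| ≥ 2. ∎

**Lemma 6.** Let j and k be adjacent inner sites, and let v and w be neighbors of u in perpendicular directions. If {j ↦ u, k ↦ v, 2j−k ↦ w} ∈ 𝒫, then every star at (k,v) containing j ↦ u belongs to 𝒫.

*Proof.* If v is not full, use Lemma 5(a) and (c). Otherwise x = v+w−u is a unit. Apply Lemma 5(b) at (k,v) with E = {j ↦ u, 2j−k ↦ w}. Here A consists of the 2d−1 neighbors of k other than j, and U consists of the 2d−2 neighbors of v other than u and x. Fill U as the desired star prescribes, and remove 2j−k. The remaining neighbor of k is forced onto x. ∎

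**Lemma 7.** Let j and k be adjacent inner sites.

(a) If (j,u) is free, then 𝒫 has a defective star at (k,v) for every neighbor v of u.

(b) If 𝒫 has a defective star at (j,u), then it has one at (k,v) for some v.

(c) If 𝒫 has a defective star at (j,u) and all neighbors of j are inner, then (j,u) is free.

*Proof.* (a) By (L2), u has a neighbor w in a direction perpendicular to v−u. Put k on v and 2j−k on w, and apply Lemma 6. By (L2) again, one of the resulting stars puts j and 2k−j in perpendicular directions from v. That star is defective.

(b) If u is not full, use Lemma 5(c) and part (a). So let u be full, and let v be the unit carrying k. If v is not full, Lemma 5(a) suffices. If 2j−k is not on 2u−v, use Lemma 6 as in (a).

In the remaining case, another pair of opposite neighbors a, a′ of j lies on units w, w′ such that w−u, w′−u and v−u are mutually perpendicular. Keep only j, k, a and a′. The site a+k−j is forced onto w+v−u, and then a′+k−j is forced onto w′+v−u. Both units exist because v is full. These two sites are opposite neighbors of k, placed in perpendicular directions from v. Restricting and applying Lemma 5(a) gives a defective star.

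(c) By Lemma 5(c) we may assume that u is full. Call a pair a ↦ v of a star at (j,u), with a ≠ j, *bent* if 2j−a is not on 2u−v. We claim that if a ↦ v is bent in some star of 𝒫, then all stars at (j,u) containing a ↦ v belong to 𝒫. Indeed, Lemma 6 and (L2) give a star at (a,v) that contains j ↦ u and has 2a−j in a direction perpendicular to u−v. Applying Lemma 6 in the reverse direction proves the claim.

Take a bent pair a ↦ v of the given star, and let S be any star at (j,u). Since 2d−2 ≥ 2, the star S contains a pair b ↦ v′ with b ∉ {j, a, 2j−a} and v′ ≠ v. For the same reason, u has a neighbor w ≠ v in a direction perpendicular to v′−u. By the claim, 𝒫 has a star containing a ↦ v, b ↦ v′ and 2j−b ↦ w. In this star b ↦ v′ is bent, so the claim gives S ∈ 𝒫. ∎

The steps of Lemma 7 preserve the parity of |j| + |u|. The next lemma overcomes this restriction by briefly placing two sites on one unit.

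**Lemma 8.** Suppose that 𝒫 has a defective star, and let φ be an isometry with φ(Λ) ⊂ Γ. Then (o, φ(o)) is free for every o ∈ K.

*Proof.* Choose coordinates in the two layers so that o = 0 and φ is the identity. Then [−3,3]^d ⊂ Λ ⊂ Γ. Let e₁, …, e_d be the coordinate vectors. The sites 0 and e₂ have only inner neighbors.

By Lemma 7(b) and (c), (0,u) is free for some u. Follow a path in Γ from u to 0, using the sites 0 and e₂ alternately. By Lemma 7(a) and (c), either (0,0) or (e₂,0) is free. Assume the latter. All the sites and units named below lie in [−3,3]^d.

Put b₁ = e₂+e₁, b₂ = e₂−e₁ and h_i = b_i−e₂ for i = 1, 2. Start from

{e₂ ↦ 0, b₁ ↦ e₁, b₂ ↦ e₂} ∈ 𝒫.

Let A_i be the set of neighbors of the site b_i other than e₂ and h_i. Let U_i be the set of neighbors of the unit e_i other than 0 and e₁+e₂. Each set has 2d−2 elements, and A₁ ∩ A₂ = U₁ ∩ U₂ = ∅. The admissible units for a site of A_i are the vacant units of U_i. So we can place A_i on U_i, in some arrangement, for both i.

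Next, for each a ∈ A_i (i = 1, 2) in turn, we add the site a* = 2a−b_i. Let w be the unit carrying a. This is possible for the following reasons.

- The site a* is at distance 2 from b_i and 4 from b_{3−i}, and the starred sites are distinct and of equal parity. So a is the only placed site related to a*. Any admissible unit is therefore a neighbor of w, and has odd norm.
- The unit 2w−e_i is at distance 2 from e_i and 4 from e_{3−i}. It is thus related to no member of {0, e₁, e₂} ∪ U₁ ∪ U₂ except w. In particular it differs from the units of the earlier starred sites, and by parity it is not adjacent to them. Hence it is admissible.

By (P2), a* is placed on some neighbor of w.

Now keep only b₁, b₂ and the starred sites. Each neighbor of e_i is adjacent to e_{3−i} or to the unit of a starred site. The site h_i is adjacent to b_i and at distance at least 3 from the other retained sites. Hence h₁ is forced onto e₁. Since |h₁−h₂| = 2, the site h₂ is then forced onto e₂.

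Keep only h₁ and h₂, which are opposite neighbors of the site 0, and add that site. It goes to the unit 0 or e₁+e₂, and Lemma 5(a) gives a defective star there. By Lemma 7(c), either (0,0) or (0, e₁+e₂) is free. In the second case Lemma 7(a) and (c) show that (e₂, e₁), and then (0,0), is free. ∎

**Lemma 9.** Suppose that 𝒫 has a regular star at a site of K, and let ψ be the isometry extending it. If ψ(Λ) ⊂ Γ, or if 𝒫 has no defective star, then the restriction ψ|Λ belongs to 𝒫.

*Proof.* We may take ψ to be the identity. Let D be a maximal set that contains the sites of the star and on which the identity belongs to 𝒫. Since K is connected, it suffices to prove the following: if o ∈ K and its neighbors lie in D, then o + [−3,3]^d ⊂ D.

Take o = 0 and suppose that this fails. Choose k ∈ [−3,3]^d \ D of least norm and, if possible among those of least norm, with at least two nonzero coordinates. Then |k| ≥ 2. After reflections we may assume k ≥ 0 coordinatewise. Below, e, e′ and e″ denote positive coordinate vectors.

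I) *Suppose k ∈ Γ.* The unit k is admissible for the site k. If k has nonzero coordinates along e ≠ e′, the sites k−e, k−e′ and k−e−e′ lie in D and exclude every other unit. If k is a multiple of e, then k−e and all its other neighbors lie in D, and they too exclude every other unit. So k is forced onto k, contrary to maximality.

II) *Suppose k ∉ Γ.* Then Λ ⊄ Γ, so by hypothesis 𝒫 has no defective star. By Lemma 5(a),

(∗) if an inner site p ∈ D has a neighbor in D, then the unit p is full.

If at most one coordinate of k equaled 3, lowering a largest coordinate by one would give such a p adjacent to the missing unit k. Hence at least two coordinates of k equal 3. We now move the obstruction inward.

For 0 ≤ x ≤ k put B(x) = {z : 0 ≤ z ≤ x, z ≠ x}, a subset of D. Call x *blocked* if it has coordinates 1 and 2 along some e and e′, respectively, and 𝒫 contains the identity on B(x) together with the *extra pair*

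x+2e+e′ ↦ x+e.

Let y be k or a blocked point, and suppose that y has coordinate 3 along two directions e and e′. We claim that x = y−2e−e′ is blocked.

Keep only B(x), y−e, y−e′ and the extra pair of y, if there is one. Among these sites, y is related only to y−e and y−e′. Its only possible units are therefore y and y−e−e′ = x+e. The unit y is either missing or adjacent to the extra unit, so it is excluded. The point x+e lies in B(k) ⊂ Γ. It is at distance at least 2 from B(x), and at distance 3 from the extra unit if there is one. So y is forced onto x+e, and the claim follows by restriction.

Each application of the claim removes two coordinates equal to 3. We thus obtain a blocked x, with directions e and e′, that has at most one such coordinate. Let p = x−e″, where e″ is the direction of a largest coordinate of x. Then e″ ≠ e, the site p is inner, and p and p−e lie in B(x). By (∗), the unit p is full.

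The extra site is at distance 4 from p, whereas the extra unit is p+e+e″. Apply Lemma 5(b) at (p,p), with E the extra pair and a₀ = u₀ = p−e. Here |A| = 2d, while U has 2d−2 elements, including p−e and p−e″. Put two opposite neighbors of p on these two units. Removing E and applying Lemma 5(a) gives a defective star, a contradiction. ∎

**Theorem 10.** Suppose that some isometry maps Λ into Γ, and that some member of 𝒫 puts two adjacent sites on adjacent units. Then ψ|Λ ∈ 𝒫 for some isometry ψ.

*Proof.* Let {j ↦ u, k ↦ v} ∈ 𝒫, with j, k adjacent and u, v adjacent. For a neighbor k′ ≠ j of k, the admissible units are the neighbors of v other than u, and these exist by (L2). So k and k′ can also be placed on adjacent units. By the connectedness of Λ and Lemma 5(a), 𝒫 has a star at a site of K.

If 𝒫 has no defective star, apply Lemma 9 to this star. Otherwise Lemma 8 supplies a regular star whose isometry maps Λ into Γ, and Lemma 9 applies again. ∎

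## 6. Convergence to Topographic Mappings

We can now state and prove the main theorem. Let T be the first time at which f_t is topographic.

**Theorem 11.** Consider a lattice network of dimension d ≥ 2 with a correlational rule, a separable input relation and any rate α ∈ (0,1). Its topographic mappings are exactly the mappings ψ∘s, where ψ is an isometry with ψ(Λ) ⊂ Γ. If there is at least one, the following hold.

(a) If W(0) is locked, no input sequence ever produces a topographic winner function.

(b) If W(0) is not locked, then in random learning T is almost surely finite, and f_t = f_T for all t ≥ T. Moreover, there is an M, depending only on the network, δ and α, such that

Pr(T > nM) ≤ (1 − ε^M)^n for all n ≥ 0.

*Proof.* I) *The topographic mappings.* Each such ψ∘s is topographic. Conversely, let f be topographic, and choose one pattern X_j at each site j. Then j ↦ f(X_j) is a placement, and its restrictions form a system. The placement is injective, because no two sites are related to exactly the same sites. Thus inner sites go to full units.

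Two neighbors of an inner site in perpendicular directions have a second common neighbor in Λ, so their images also lie in perpendicular directions. Hence all stars of this system are regular. By Lemma 9, f(X_j) = ψ(j) for an isometry ψ. Finally, every site has at least two neighbors and there are no triangles, so

(∗∗) the only unit related to ψ(j) and to the images of all neighbors of j is ψ(j).

This gives f(X) = ψ(s(X)) for every X.

II) *Locked weights.* By Lemma 3 the weights stay locked, so at each time all winners lie in a perfect code. Distinct units of a perfect code are not adjacent. By I), f_t is not topographic.

III) *An ordering sequence exists for unlocked weights.* From an unlocked profile, make moves leading into a terminal class 𝒞. By Lemmas 3 and 4, some profile of 𝒞 gives adjacent winners to two patterns at adjacent sites. Choose one pattern X_j at each site, including these two. Let 𝒫 consist of the placements P for which some profile of 𝒞 has f(X_j) = P(j) on the whole domain of P.

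Property (P1) is clear. For (P2), start from such a profile and make the moves X_j, for j in the domain of P, one after another. Since P is a placement, Lemma 1(a) shows that the winners of these patterns never change.

Now let X be any pattern. A unit that X favors in all these moves ends up ahead of every unit that X fails to favor in one of them. Indeed, the former is ahead just after the last such failure, and both are favored from then on. Consequently, if some unit is favored by X in all the moves, then so is the final winner of X. For X = X_k, the units favored in all the moves are exactly the admissible units of k. This proves (P2).

By Theorem 10, ψ|Λ ∈ 𝒫 for some isometry ψ. Move to a profile of 𝒞 that realizes it, and make all the moves X_j. Every pattern X favors ψ(s(X)) in all of them, and by (∗∗) no other unit has this property. The resulting winner function is ψ∘s.

IV) *Probability.* Let M be ℓ times the number of profiles. A shortest ordering sequence of moves repeats no profile, so it takes at most M learning steps. By Lemma 3, W(t) is unlocked at all times. Hence at any time, given the past, the next inputs follow an ordering sequence with probability at least ε^M. This proves the bound, and Lemma 2 gives f_t = f_T for t ≥ T. ∎

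**Corollary.** In Theorem 11, let Γ be a box containing an isometric copy of Λ. Suppose that d = 2, or that all sides of Γ exceed a constant depending only on d. Then (b) holds for every initial weight matrix.

*Proof.* It suffices to show that Γ has no perfect code. An a × b grid with 2 ≤ a ≤ b has one only if a = b = 4, or a = 2 and b is odd [Livingston and Stout 1990]. The sides of Γ are at least 7, so this settles d = 2.

For general d, let C be a perfect code of a box and let u be a full unit. The sum Σ_{c∈C} |σ_O(c) ∩ σ_O(u)| equals the odd number 2d+1. A term is odd only if c = u or c = u ± 2e_i, so C contains one of these points.

Suppose that perfect codes exist in a sequence of boxes all of whose sides tend to infinity. Pass to a subsequence along which the density of the code in the t-th layer from one face tends to ρ_t, for 1 ≤ t ≤ 5. Put ρ₀ = 0 and q = 2d−1 ≥ 3. Counting the units of layer t gives

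ρ_{t−1} + qρ_t + ρ_{t+1} = 1 (1 ≤ t ≤ 4).

Hence ρ_t ≤ 1/q for t ≤ 4, and so qρ₁ ≥ 1 − 1/q and qρ₃ ≥ 1 − 2/q > 0. The parity observation, summed over layer 2, gives qρ₂ + ρ₄ ≥ 1. By the equation for t = 2, this means ρ₄ ≥ ρ₁ + ρ₃. Therefore

1 ≥ ρ₃ + qρ₄ > q(ρ₁ + ρ₃) ≥ 2 − 3/q ≥ 1,

a contradiction. ∎

For other shapes, case (a) does occur, in every dimension. The points with Σ i·x_i ≡ 0 (mod 2d+1) form a perfect code of Z^d [Golomb and Welch 1970]. To a box containing Λ, add each outside code point adjacent to it, together with one outside neighbor of that point which is also adjacent to the box. The resulting layer satisfies (L2), and its code points form a perfect code. The weights equal to 1 at these units and 0 elsewhere are locked.

## 7. Concluding Remarks

For lattice networks that admit a topographic mapping, under correlational learning with a separable input relation, we have shown the following.

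1) The probability of topographic self-organization is 0 or 1 for each initial weight matrix, and it is 0 exactly for the locked matrices.

2) On rectangular output layers in the plane, and on sufficiently large boxes in any dimension d ≥ 2, every initial matrix organizes almost surely.

Unlike the stability theorem, the convergence theorem needs some hypothesis on the layers. Take three unrelated single-cell patterns and the output graph K_{2,3}. A topographic mapping exists, and there is no perfect code. Yet by Lemma 1(a), winners that all start in the two-element side stay there, so they never become topographic.

We have not treated wider lattice neighborhoods or optimized the thickness in (L1). The constant M obtained here is very large, and the true order of the organization time remains open.
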